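# Interpreting Asynchronous Knowledge-based Programs with Stable Tests by Ordinal Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchrony is the standard guarantee that a knowledge-based program has a unique solution. We determine what has to replace it in asynchronous systems, for agents with perfect recall whose guards are Boolean combinations of positively nested knowledge tests on stable facts. Three conditions on a context are equivalent: all such programs have a unique solution; the constructive must/can interpretation decides all of them; and there is a logical clock with ordinal values. We then ask what a network must attach to its messages, independently of the program, to obtain such a clock. For $n$ agents and reliable FIFO channels, $\Theta(\log n)$ bits per message are sufficient, however long the execution, and on the complete network they are necessary. The upper bound is a version of Lamport's clock with transfinite values and only finitely many message tags. Finitely many tags also suffice for lossy FIFO channels, but not for a ring of four agents with unordered channels.

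## 1 Introduction

In a knowledge-based program [6,7] an agent acts according to what it knows, and what it knows depends on the executions of the same program. The meaning of the program is therefore a solution of a fixed-point equation, and there may be none or several. For synchronous agents and non-temporal tests the equation can be solved round by round. Asynchronous agents have no rounds. One may still hope that nothing goes wrong if they remember their whole history and only ask about facts that remain true once established, such as the value of an input or the arrival of a message.

Consider, however, three agents $i\in\mathbb Z_3$ on a ring of reliable channels. Each has an input bit $x_i$ and can send a signal to its successor. Writing $h_i$ for its local history, agent $i$ executes

$$
\begin{array}{rl}
\textbf{do} & h_i=\langle x_i=0\rangle\ \rightarrow\ \text{send}\\
[\!] & h_i=\langle x_i=1,\ \text{receive}\rangle\land \mathsf K_i(x_{i-1}=0)\ \rightarrow\ \text{send}\quad\textbf{od}
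\end{array}
$$

An agent with input $0$ originates a signal. An agent with input $1$ forwards a signal if it knows that its predecessor originated it. It knows this exactly when the predecessor never forwards. Hence $i$ forwards if, and only if, $i-1$ does not, and the program has no solution. On a ring of four it has two.

The contradiction disappears if each signal carries a Lamport timestamp [13]. But timestamps grow without bound, and they tell the receiver how much has happened elsewhere. This raises two questions. Which property of an asynchronous system makes its knowledge-based programs meaningful? And how much information has to be added to the messages to obtain it?

*Related Work.* Fagin et al. [6,7] derive unique solvability from dependence on the past, with the provision of witnesses and synchrony as sufficient conditions. Huang and van der Meyden [9] synthesise implementations in the synchronous case. For asynchronous programs, De Haan et al. [8] propose an iteration semantics, and Bickford et al. [2] study synthesis over event structures. Knapp, Mühlberger, and Reus [12] introduce the constructive must/can interpretation, which certifies unique solvability whenever its least fixed point is decided. They ask for criteria beyond synchrony that ensure decidedness.

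Quantifying over all local decision rules goes back to Witsenhausen's notion of solvability [16]. Jakobsen et al. [11] show that a finite extensive game can be timed exactly if, and only if, its information sets are acyclically ordered. Our precedence relation is an analogue of their order, and our use of causal pasts follows Chandy and Misra [4].

Bounded timestamp systems [10,14] compare boundedly many live items or assume bounded channels. For unbounded channels, Bollig et al. [3] give a non-deterministic gossip protocol. Our problem is different, since all local histories of all executions must be placed in one well-founded order. We are not aware of an earlier clock that achieves this with finitely many tags. The constructions borrow the transmission of differences over FIFO channels [15], the modular counting of the alternating bit protocol [1], and nested round-robin counters as used for infinite games [17]. Breaking dependency cycles by tags also resembles the use of virtual channels in routing [5].

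*Contributions.* We consider agents with perfect recall and *stable programs*, whose guards are Boolean combinations of positively nested knowledge tests on stable facts (Sect. 2). For this class we answer the question of [12] by an exact criterion on contexts. All stable programs are decided if, and only if, they all have a unique solution, if, and only if, the context has an ordinal clock (Sect. 3).

We then study the cost of a clock in message-passing networks. We classify the networks with reliable FIFO channels that need no tags (Sect. 4), and we bound the size of program-independent tags in general (Sect. 5). For the complete network on $n\ge4$ agents, the number of bits per message is as follows. The upper bounds hold for every network on $n$ agents.

| Channels | Necessary | Sufficient |
|---|---|---|
| reliable FIFO | $\log_2 n-5$ | $\lceil4\log_2 n\rceil$ |
| lossy FIFO | $\log_2 n-5$ | $O(n^2\log n)$ |
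| unordered | unbounded | unbounded timestamps |

All proofs are given in the appendices.

## 2 Knowledge-based Programs with Perfect Recall

We first recall solutions and the constructive interpretation from [12], and then specialise them to agents that record their histories. As in [12], the semantics is state-based and involves no fairness condition.

### 2.1 Solutions and Constructive Interpretation

Let $S$ be a set of states, with initial states, an equivalence $\sim_a$ for each of finitely many agents $a$, and propositions $p\subseteq S$. Formulæ are given by

$$\varphi::=p\mid\mathrm{false}\mid\neg\varphi\mid\varphi_1\land\varphi_2\mid\mathsf K_a\varphi ,$$

with the usual abbreviations. For $s\in R\subseteq S$, we write $R,s\models\varphi$ for satisfaction where $\mathsf K_a$ ranges over the $\sim_a$-equivalent states in $R$.

A guarded transition system is a set of actions $\varphi\supset B$ with $B\subseteq S\times S$. A relation $T\subseteq S\times S$ with reachable states $R$ is a *solution* if it consists exactly of the pairs $(s,s')$ such that $s\in R$ and, for some action $\varphi\supset B$, both $(s,s')\in B$ and $R,s\models\varphi$.

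The constructive interpretation works on pairs $T_\mu\subseteq T_\nu$ with reachable states $R_\mu\subseteq R_\nu$. At a state $s\in R_\nu$ a formula may hold *positively* or *negatively*:

- A proposition holds positively if it is true and negatively otherwise, and $\mathrm{false}$ holds only negatively.
- Negation exchanges the two notions.
- A conjunction holds positively if both conjuncts do, and negatively if one does.
- $\mathsf K_a\varphi$ holds positively if $\varphi$ does at all $s'\in R_\nu$ with $s'\sim_a s$. It holds negatively if $\varphi$ does at some $s'\in R_\mu$ with $s'\sim_a s$.

An action $\varphi\supset B$ contributes $(s,s')\in B$ to the next lower bound if $s\in R_\mu$ and $\varphi$ holds positively at $s$. It contributes $(s,s')$ to the next upper bound if $s\in R_\nu$ and $\varphi$ does not hold negatively at $s$. A fixed point is *decided* if $T_\mu=T_\nu$.

We use three facts from [12, Lem. 2, Props. 3–5]. No formula holds both positively and negatively. There is a least fixed point in the order that raises $T_\mu$ and lowers $T_\nu$. If this fixed point is decided, there is exactly one solution.

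### 2.2 Contexts and Stable Programs

A *history* $h$ of an agent is an input followed by a finite sequence of $|h|$ events. Histories of different agents are distinct. A *context* consists of

- a set $S$ of states, each a tuple $s=(s_a)_a$ of histories;
- initial states, which contain no events;
- *steps* between states, each appending one event to one or several components, such that every state can be reached from an initial state;
- a set $D$ of *decisions*, which are histories with at least one event that occur in states.

We put $s\sim_a t$ if $s_a=t_a$, and only consider histories that occur in states. For $d\in D$, let $d^-$ be $d$ without its last event. The decision $d$ represents the choice of this event at the history $d^-$. All other events are outside the program's control.

Write $s\le t$ if each $s_a$ is a prefix of $t_a$. Let $\operatorname{dec}(s)$ be the set of decisions that are prefixes of components of $s$; we say that $s$ *contains* them. Every path from an initial state to $s$ takes exactly these decisions. Hence, if just the decisions in $X\subseteq D$ are enabled, the reachable states form the downward closed set

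$$R(X)=\{s\in S\mid \operatorname{dec}(s)\subseteq X\}.$$

The propositions are the *stable facts*, that is, the upward closed subsets of $S$. A formula is *positive* if it is built from stable facts by $\land$, $\lor$, and knowledge operators. A *test* of $a$ is a positive formula $\mathsf K_a\varphi$.

A *stable program* assigns to each decision $d$ a guard $\gamma_d$, which is a Boolean combination of tests of the agent of $d$. It denotes the system in which each step is guarded by the conjunction of the guards of the decisions it takes. As $\gamma_d$ may depend arbitrarily on $d$, conditions on the local history are included.

*Example 1.* (a) The ring program is stable. So is the guard $\mathsf K_R\mathit{bit}\land\neg\mathsf K_R\mathsf K_S\mathsf K_R\mathit{bit}$ of the bit transmission program [7,12], where $\mathsf K_R\mathit{bit}$ abbreviates $\mathsf K_R(x_S=0)\lor\mathsf K_R(x_S=1)$.

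(b) Some restriction on tests is unavoidable under asynchrony. Let $a$ and $b$ each be able to take one independent decision initially, and let $p_a$ and $p_b$ say that they have done so. With the guards $\mathsf K_a\neg p_b$ and $\neg\mathsf K_b\neg p_a$, agent $a$ acts exactly if $b$ does not, and $b$ acts exactly if $a$ does. There is no solution, and no messages are involved that could be tagged.

## 3 Ordinal Clocks

If an agent fails to know a stable fact, then there is a counterexample in which as little as possible has happened. Only such states have to be ordered in time. Let $\operatorname{Min}(h)$ be the set of $\le$-minimal states among those with component $h$. Every state with component $h$ lies above one of them.

A *clock* is a map $c$ from histories to ordinals such that, for all $h$ and all $t\in\operatorname{Min}(h)$,

$$c(t_b)\le c(h)\ \text{ for all agents } b,\qquad c(d^-)<c(h)\ \text{ for all } d\in\operatorname{dec}(t).$$

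The value $c(h)$ must be the same in all executions in which $h$ occurs. If every step extends every component, then $c(h)=|h|$ is a clock. This is the synchronous case.

The obstruction to a clock can be described directly. A *trail* from $h_1$ is a sequence $h_1,t_1,\dots,h_k,t_k$ with $k\ge1$, in which $t_i\in\operatorname{Min}(h_i)$ and $h_{i+1}$ is a component of $t_i$. A decision $d'$ *precedes* $d$, written $d'\prec d$, if some state on a trail from $d^-$ contains $d'$. Trails follow the nesting of knowledge operators, and each trail can be detected by a test.

**Lemma 1.** *For every trail $\pi$ from a history $h$ of $a$ there is a test $\psi_\pi$ of $a$ such that, whenever $s\in R\subseteq S$ and $s_a=h$, we have $R,s\models\neg\psi_\pi$ if, and only if, all states of $\pi$ are in $R$.*

A cycle or an infinite descent of $\prec$ can thus be written into a program. Conversely, if $\prec$ is well-founded, the constructive interpretation settles the decisions along $\prec$.

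**Theorem 1.** *For every context the following are equivalent:*

1. *There is a clock.*
2. *The relation $\prec$ is well-founded.*
3. *The least constructive fixed point of every stable program is decided.*
4. *Every stable program has exactly one solution.*
5. *Every stable program has at most one solution.*

*Moreover, if $\prec$ has a cycle, then some stable program has no solution.*

For finite contexts the conditions are therefore also equivalent to every stable program having at least one solution.

## 4 Message-passing Networks

We now turn to asynchronous message passing. A network may attach tags to the messages of a program, but it may not add messages or constrain their scheduling.

### 4.1 Taggings

A *network* is a directed graph without loops, with $n$ agents as vertices and $m$ *channels* as edges. Each agent has a non-empty set of inputs and a set of internal events, and there is a non-empty set of payloads. A *message* consists of a payload and a tag. A *tagging* determines the tag from the sender's history, the channel, and the payload.

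These data define a context. All combinations of inputs are initial, and each step performs one event. Internal events and sends are always possible, and they are the decisions. Send and receive events record the channel and the message. A receive on a channel is possible if afterwards the sequence received on it is

- a prefix of the sequence sent, for *reliable* channels;
- a subsequence of it, for *lossy* channels;
- a sub-multiset of it, for *unordered* channels.

Thus both reliable and lossy channels are FIFO, and no channel has a bound on its capacity or delay.

A tagging is *adequate* if its context satisfies the conditions of Theorem 1. Tags are visible to the agents, so programs are interpreted with the knowledge that the tags convey.

We *match* each receive with the earliest possible send. For FIFO channels this is the leftmost embedding of the received sequence into the sent one. For unordered channels, the $k$-th receipt of a message is matched with its $k$-th send. On every path, a receive comes after its matched send. Lamport's conditions [13] then yield a clock in our sense.

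**Lemma 2.** *In a network, let $c$ map histories to ordinals. Suppose that $c$ is $0$ on histories without events, increases strictly with each event, and satisfies $c(g)\le c(h)$ whenever $g$ and $h$ end in a send and its matched receive. Then $c$ is a clock.*

In particular, unbounded Lamport timestamps are adequate for all three kinds of channel.

For negative results we use *token runs*. Such a run starts in an initial state and consists of sends, each followed at once by its receipt, where every receiver is the next sender. The last receiver is the *holder*.

**Lemma 3.** *The final state of a token run is minimal for the holder's history. Consequently, each send of a token run precedes all later ones.*

### 4.2 Networks without Tags

Two agents joined by reliable channels can tell the time by counting the messages they have exchanged. Essentially nothing more is possible without tags.

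**Theorem 2.** *Over reliable channels, the constant tagging is adequate if, and only if, every strongly connected component of the network has at most two agents. Otherwise some stable program has no solution.*

## 5 Clocks with Finitely Many Tags

The first message that an agent receives may come after arbitrarily long activity elsewhere. If there are only finitely many tags, the agent cannot learn how long that activity took. It can, however, advance its clock to a limit ordinal. The difficulty is that such jumps force other agents to jump further, and the sizes of the jumps must not escalate.

### 5.1 Reliable Channels

Every ordinal below $\omega^\omega$ has a unique normal form $\omega^{k_1}+\dots+\omega^{k_r}$ with natural numbers $k_1\ge\dots\ge k_r$ and $r\ge0$. Adding $\omega^l$ on the right deletes the terms with exponent below $l$ and appends $\omega^l$. For $\beta\le\alpha$, we write $\alpha-\beta$ for the unique $\delta$ with $\beta+\delta=\alpha$.

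In the *ordinal tagging*, each agent keeps a value $\alpha$ and, for each incident channel $e$, its own copy of a value $\beta_e$. All are initially $0$.

- **Internal event.** Set $\alpha\gets\alpha+1$.
- **Send on $e$.** Let $\alpha-\beta_e$ have the normal form $\omega^{k_1}+\dots+\omega^{k_r}$. Put $l=0$ if $r\le1$, and $l=k_2+1$ otherwise. Set $\alpha\gets\alpha+\omega^l$, attach the tag $\alpha-\beta_e$, and set $\beta_e\gets\alpha$.
- **Receive tag $\delta$ on $e$.** Set $\beta_e\gets\beta_e+\delta$ and then $\alpha\gets\max(\alpha,\beta_e)+1$.

The sender thus rounds its clock up so that the difference from its previous message on $e$ has at most two terms. The exponents stay bounded because a jump by $\omega^l$ needs $l$ different channels to bring it about.

**Theorem 3.** *On every network with $m$ reliable channels, the ordinal tagging uses at most $(m+1)(m+4)/2$ tags, and $\alpha$ is a clock with values below $\omega^{m+1}$. Hence, under this tagging, every stable program is decided and has a unique solution.*

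For $n\ge2$ these are at most $n^4$ tags. The coefficients of $\alpha$ grow with the execution, but they are only stored locally.

*Example 2.* If a token circulates on a ring of three, the values of $\alpha$ after the sends are

$$1,\quad \omega,\quad \omega\cdot2,\quad \omega^2,\quad \omega^2+\omega,\quad \omega^2\cdot2,\quad \omega^2\cdot2+\omega,\quad \omega^2\cdot3,\ \dots$$

From the fifth message on, the tags alternate between $\omega^2+\omega$ and $\omega^2\cdot2$. In the unique solution of the program from the introduction, an agent with input $1$ forwards exactly the signals tagged $1$.

### 5.2 Lower Bounds

No tagging can avoid the logarithmic tag size, and no finite tagging can avoid transfinite values.

**Theorem 4.** *Consider the complete network on $n\ge2$ agents, with channels of any of the three kinds, and a tagging with a finite number $q$ of tags.*

1. *If $q\le n/20$, then some stable program has no solution.*
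2. *The values of every clock have supremum at least $\omega^{n-1}$.*

Theorems 3 and 4 give the bound of $\Theta(\log n)$ bits for reliable channels. They also show that Theorem 1 would be false for clocks with values in the natural numbers.

### 5.3 Lossy and Unordered Channels

On a lossy channel the sender does not know which value the receiver saw last, so it cannot transmit a difference. Instead, we let the receivers advance the clock, in such a way that each digit has to wait for deliveries on the channels in turn. The digits that a receiver needs can then be recovered from their residues.

**Theorem 5.** *Every network with $m\ge1$ lossy channels has an adequate tagging with at most $(m+1)^m$ tags.*

The order of delivery, on the other hand, is essential.

**Theorem 6.** *Let a network with unordered channels contain a directed cycle of four agents. For every tagging with finitely many tags, some stable program has no solution.*

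## 6 Conclusions and Future Work

For agents with perfect recall and stable tests, an ordinal clock is exactly what a context needs for all programs to have a unique solution. In every such context the constructive interpretation of [12] finds that solution. Over FIFO channels a clock can be maintained with tags of bounded size, and over reliable ones the optimal worst-case size is $\Theta(\log n)$ bits.

Our results concern existence and uniqueness. We do not claim that the solutions in infinite contexts are finite-state or computable, and a particular program may need fewer tags than all stable programs together. For lossy channels, the gap between $\Omega(\log n)$ and $O(n^2\log n)$ bits remains open. So does the least height of a finitely tagged clock on the complete reliable network, which lies between $\omega^{n-1}$ and $\omega^{m+1}$.

## A Ordinal Clocks

**Proof of Lemma 1.** Let $\pi=h_1,t_1,\dots,h_k,t_k$, where $h_i$ belongs to agent $a_i$. The fact $p_i=\{u\in S\mid u\not\le t_i\}$ is stable. Let $\psi_{k+1}$ be the empty fact and put

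$$\psi_i=\mathsf K_{a_i}(p_i\lor\psi_{i+1}).$$

By minimality, $t_i$ is the only state with component $h_i$ that violates $p_i$. So $\psi_i$ fails at a state of $R$ with component $h_i$ if, and only if, $t_i\in R$ and $\psi_{i+1}$ fails at $t_i$. Since $h_{i+1}$ is a component of $t_i$, downward induction shows that $\psi_\pi=\psi_1$ is as required. ∎

**Proof of Theorem 1.** *(1)⇒(2).* The clock values of the histories on a trail do not increase. Hence $d'\prec d$ implies $c(d'^-)<c(d^-)$.

*(2)⇒(1).* Let $\rho(d)=\sup\{\rho(d')+1\mid d'\prec d\}$ be the rank function of $\prec$, and put

$$c(h)=\sup\{\rho(d')+1\mid\text{some state on a trail from } h\text{ contains } d'\}.$$

Then $c(d^-)=\rho(d)$. Let $t\in\operatorname{Min}(h)$. As $h,t$ is a trail, $c(d^-)<c(h)$ for all $d\in\operatorname{dec}(t)$. As every trail from $t_b$ can be prefixed by $h,t$, also $c(t_b)\le c(h)$.

*(2)⇒(3).* Let $(T_\mu,T_\nu)$ be a constructive fixed point. At the states of $R_\nu$ with component $d^-$, the status of $\gamma_d$ does not depend on the state. Among the decisions $d$ for which such a state exists, let $X_\mu$ contain those where $\gamma_d$ holds positively, and $X_\nu$ those where it does not hold negatively. Then $X_\mu\subseteq X_\nu$.

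By the fixed-point equation, $T_\mu$ consists of the steps from $R_\mu$ that take only decisions in $X_\mu$, and likewise for $\nu$. Hence $R_\mu=R(X_\mu)$ and $R_\nu=R(X_\nu)$, and it suffices to prove $X_\nu\subseteq X_\mu$.

We first show:

> (∗) If a positive formula holds positively at $s$, and $s\le s'\in R_\nu$, then it holds positively at $s'$.

We use induction on the formula. Stable facts, $\land$, and $\lor$ are immediate. Suppose that $\mathsf K_b\varphi$ holds positively at $s$, and let $u'\in R_\nu$ with $u'_b=s'_b$. A path to $u'$ passes through a state $u\le u'$ with $u_b=s_b$, and $u\in R_\nu$ by downward closure. So $\varphi$ holds positively at $u$, and by induction at $u'$. This proves (∗).

Now suppose that $d$ is $\prec$-minimal in $X_\nu\setminus X_\mu$. Let $W$ be the set of states of $R_\nu$ that lie on trails from $d^-$. The decisions contained in such a state belong to $X_\nu$ and precede $d$, so they belong to $X_\mu$. Thus $W\subseteq R_\mu$.

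Call a formula *settled* at a state if it holds positively or negatively there. We claim that every positive formula is settled at every $t\in W$. Propositions are settled, and the Boolean connectives preserve this property. Suppose that $\mathsf K_b\varphi$ does not hold positively at $t\in W$. Then $\varphi$ does not hold positively at some $u'\in R_\nu$ with $u'_b=t_b$. Choose $u\le u'$ in $\operatorname{Min}(t_b)$. A trail ending in $t$ can be extended by $t_b,u$, so $u\in W\subseteq R_\mu$. By (∗), $\varphi$ does not hold positively at $u$, and by induction it holds negatively there. Hence $\mathsf K_b\varphi$ holds negatively at $t$, which proves the claim.

Since $d^-$ occurs in the downward closed set $R_\nu$, some state of $\operatorname{Min}(d^-)$ lies in $W$. The guard $\gamma_d$ is settled there. As $d\in X_\nu$, it holds positively, contradicting $d\notin X_\mu$.

*(3)⇒(4)* is [12, Prop. 5], and *(4)⇒(5)* is trivial.

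*(5)⇒(2).* Suppose that $Z\subseteq D$ is non-empty and has no $\prec$-minimal element. For each $d\in Z$, choose a trail $\pi_d$ from $d^-$ with a state that contains a member of $Z$, and put $\gamma_d=\neg\psi_{\pi_d}$. Let all other guards be true.

By Lemma 1, all guards hold over $R(D)=S$, whereas exactly those of the decisions in $Z$ fail over $R(D\setminus Z)$. So both the set of all steps and the set of steps within $R(D\setminus Z)$ are solutions. They differ, because every decision occurs in some state.

*Cycles.* Let $d_0,\dots,d_{r-1}$ be a shortest cycle, with $d_{i+1}\prec d_i$ and indices modulo $r$. Choose a trail $\pi_i$ from $d_i^-$ whose last state contains $d_{i+1}$. All decisions in the states of $\pi_i$ precede $d_i$. As the cycle is shortest, $d_{i+1}$ is its only member among them. Put $\gamma_{d_0}=\psi_{\pi_0}$ and $\gamma_{d_i}=\neg\psi_{\pi_i}$ for $i\ne0$, and let all other guards be true.

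Suppose that there is a solution, with reachable states $R$. Every state containing no member of the cycle lies in $R$. This applies to the state just before $d_i$ is taken on a path to the last state of $\pi_{i-1}$. Hence $\gamma_{d_i}$ has a truth value $z_i$ over $R$ at the history $d_i^-$.

A state whose only member of the cycle is $d_i$ lies in $R$ exactly if $z_i$ is true. So all states of $\pi_i$ lie in $R$ exactly if $z_{i+1}$ is true. Lemma 1 gives $z_0=\neg z_1$ and $z_i=z_{i+1}$ for $i\ne0$, a contradiction. ∎

## B Message-passing Networks

**Proof of Lemma 2.** Let $t\in\operatorname{Min}(h)$. On a path to $t$, keep the least set of events that includes those of $h$ and is closed under earlier events of the same agent and under matched sends. The kept events again form a path. It ends in a state $t'\le t$ with component $h$, and so $t'=t$.

Every event of $t$ therefore leads to the last event of $h$ through local successors and matched pairs. This gives $c(t_b)\le c(h)$ if $t_b$ has an event, and otherwise $c(t_b)=0$. If $d$ is a prefix of $t_b$, then $c(d^-)<c(t_b)\le c(h)$. ∎

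**Proof of Lemma 3.** Let $t$ be the final state and let $t'\le t$ have the same history of the holder. If $t'$ includes the $k$-th receive on a channel, it includes the $k$-th send on it, which is the preceding event of the run. If it includes a send, it includes the preceding receive, if any, since that belongs to the same agent. Going backwards from the last receive, we obtain $t'=t$. For the second claim, cut the run just before the later send. ∎

**Proof of Theorem 2.** Suppose that all components have at most two agents. Number them so that no channel leads to a smaller number. For a history $h$ in component $i$, let $w(h)$ count its sends and receives on channels within the component. Let $f(h)=1$ if the last of these is a receive, and $f(h)=0$ otherwise. Put $c(h)=0$ if $h$ has no events, and otherwise

$$c(h)=\omega^2\cdot i+\omega\cdot(2w(h)+f(h))+|h|.$$

This value increases with every event and along messages between components. Within a component, let $g$ end in the $k$-th send on a channel and $h$ in its receipt. Every message from the partner that is received in $g$ is sent in $h$. So $w(g)\le w(h)$, while $f(g)=0$ and $f(h)=1$. Hence $c(g)<c(h)$, and Lemma 2 applies.

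Conversely, a component with at least three agents contains either a directed cycle of length at least three, or distinct agents with channels $a\rightleftarrows b\rightleftarrows a'$. Fix an initial state and a payload.

On a cycle, let $d_i$ be the decision of agent $i$ to send to $i+1$ after a single receive from $i-1$. The token run through $i-2,i-1,i,i+1$ shows $d_{i-1}\prec d_i$ for all $i$.

In the other case, let $d$ and $d'$ be the decisions of $a$ and $a'$ to answer a single message from $b$. The token runs through $b,a,b,a',b$ and $b,a',b,a,b$ show $d\prec d'\prec d$.

In both cases $\prec$ has a cycle, and Theorem 1 applies. ∎

## C Clocks with Finitely Many Tags

**Proof of Theorem 3.** Fix a path. Call the value of $\alpha$ after a send on $e$ a *stamp* of $e$. The sender always has $\beta_e\le\alpha$, and the stamps of $e$ increase strictly. After the $k$-th receive on $e$, the receiver's $\beta_e$ is the sum of the first $k$ tags, which is the $k$-th stamp. Thus $\alpha$ satisfies the hypotheses of Lemma 2 and is a clock. It remains to bound the exponents.

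A *partial sum* of an ordinal is a non-empty initial segment of its normal form. Every new value of $\alpha$ arises from an earlier value of some agent by adding $\omega^l$, with $l>0$ only in a send. Its proper partial sums are partial sums of that earlier value. By induction along the path we obtain:

> (†) Every partial sum of a value of $\alpha$ whose last exponent is positive is a stamp.

For an ordinal $\xi>0$, let $\xi^\circ$ be $\xi$ without its last term. We prove by induction on $l\ge1$:

> (‡) If a stamp $\xi$ has last exponent $l$, then at least $l$ channels have a stamp in the interval $[\xi^\circ,\xi]$.

For $l=1$, the channel of $\xi$ suffices. Let $l\ge2$, and let $\xi=\alpha+\omega^l$ be produced by a send on $e$ from the values $\alpha$ and $\beta=\beta_e$. Then $\alpha-\beta=\omega^{k_1}+\dots+\omega^{k_r}$ with $r\ge2$ and $k_2=l-1$. Put

$$\lambda=\beta+\omega^{k_1},\qquad\kappa=\lambda+\omega^{k_2}.$$

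The normal form of $\alpha$ consists of the terms of $\beta$ with exponent at least $k_1$, followed by $\omega^{k_1},\dots,\omega^{k_r}$. So $\kappa$ is a partial sum of $\alpha$ with last exponent $l-1$, and $\kappa^\circ=\lambda$. By (†), $\kappa$ is a stamp. By induction, at least $l-1$ channels have a stamp in $[\lambda,\kappa]$.

We have $\beta<\lambda<\kappa\le\alpha<\xi$, and $e$ has no stamp strictly between $\beta$ and $\xi$. Hence $e$ is not among these channels. Moreover, $\xi^\circ$ consists of the terms of $\alpha$ with exponent greater than $k_2$, so $\xi^\circ\le\lambda$. Together with $e$, we have found $l$ channels with a stamp in $[\xi^\circ,\xi]$. This proves (‡).

Consequently $l\le m$ in every send, and all values are below $\omega^{m+1}$. The tag of a send is $\omega^{k_1}+\dots+\omega^{k_r}+\omega^l$. It equals $1$ if $r=0$, and $\omega^{k_1}+\omega^l$ otherwise. So it has one or two terms, with exponents at most $m$. The number of such ordinals is

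$$(m+1)+\binom{m+2}{2}=\frac{(m+1)(m+4)}2 .$$

The last assertion follows from Theorem 1. ∎

**Proof of Theorem 4.** Fix an initial state and a payload.

(1) Let $q\le n/20$. By Theorem 1 it suffices to find a cycle of $\prec$, so suppose that there is none.

Let $[u,v,\tau]$ be the history of $v$ whose only event is a receive from $u$ with tag $\tau$. There are at most $n(n-1)q$ such histories. Write $h\to h'$ if $h$ and $h'$ are the histories of consecutive receivers in some token run along a simple path. By Lemma 3, the send at $h$ in this run precedes every decision at $h'$. So $\to$ is acyclic. List the histories in a linear order extending $\to$, and cut the list into $5q$ consecutive blocks of size at most $\lceil n(n-1)/5\rceil$.

For $i=1,\dots,5q$, choose two distinct agents $u_i,v_i$, not chosen before, such that block $i$ contains no history $[u_i,v_i,\tau]$. This is possible because at least $n-(10q-2)\ge n/2+2$ agents remain, and they form more than $n^2/4+1$ ordered pairs.

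Consider the token run through $u_1,v_1,\dots,u_{5q},v_{5q}$. The histories of the receivers increase along it, and that of $v_i$ is not in block $i$. By induction, the history of $v_i$ lies in a block with number greater than $i$. For $i=5q$ this is impossible.

(2) Let $c$ be a clock. Call the clock value of the holder's history the *value* of a token run. By Lemma 3, passing the token strictly increases the value. We prove by induction on $k\ge2$:

> If a token run has value $\xi$ and its holder lies in a set $U$ of $k$ agents, then the values of its continuations within $U$ have supremum at least $\xi+\omega^{k-1}$.

For $k=2$, pass the token back and forth. Now let $|U|=k+1$, and choose $v\in U$ different from the holder. Extend every continuation within $U\setminus\{v\}$ by a pass to $v$. By induction, the resulting values have supremum at least $\xi+\omega^{k-1}$. But $v$ has gained just one receive, so there are only finitely many resulting histories, and the supremum is attained.

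Repeating the argument $j$ times gives a continuation within $U$ of value at least $\xi+\omega^{k-1}\cdot j$. The supremum over $j$ is $\xi+\omega^k$, which completes the induction. The assertion is the case $k=n$. ∎

**Proof of Theorem 5.** Order $\mathbb N^m$ lexicographically and fix an order of the channels. A vector $x$ *names* one channel at each position $k=1,\dots,m$. Among the $m-k+1$ channels not named earlier, counted from $0$, it names the one with number $x_k\bmod(m-k+1)$. The channel named at position $k$ depends only on $x_1,\dots,x_k$. If $x$ names $e$ at position $j$, put

$$x{\uparrow}e=(x_1,\dots,x_{j-1},x_j+1,0,\dots,0)>x .$$

Each agent holds a vector, initially zero, which changes only at receives. We say that $x$ is *delivered* on $e$ when a receive on $e$ is matched with a send made while holding $x$. The receiver then replaces its vector by the maximum of that vector and $x{\uparrow}e$. The vectors delivered on a channel do not decrease. With $x$ the current vector,

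$$c(h)=\omega^m\cdot x_1+\dots+\omega\cdot x_m+|h|$$

satisfies the hypotheses of Lemma 2. It remains to show that the receiver can compute $x{\uparrow}e$ from its own history and the tag $(x_k\bmod(m+1))_{1\le k\le m}$.

The following invariant holds along every path:

> If an agent holds $x$ and $0\le z<x_k$, then some vector beginning with $(x_1,\dots,x_{k-1},z)$ has already been delivered on the channel that it names at position $k$.

Indeed, a new vector $x{\uparrow}e$ inherits all instances from $x$, except the one for $k=j$ and $z=x_j$. That instance is witnessed by the present delivery.

Now let $x$ be delivered on $e$, which it names at position $j$. Let $y\le x$ be the vector last delivered on $e$ before, or zero if there is none. For $k\le j$, put $b_k=y_k$ if $y$ and $x$ agree before position $k$, and $b_k=0$ otherwise. We claim that

$$b_k\le x_k\le b_k+m .$$

The first inequality follows from $y\le x$. The second is clear if $x_k<m$. Otherwise, as $e$ is not named before position $k$, there is a $z$ with $x_k-m\le z<x_k$ such that $(x_1,\dots,x_{k-1},z)$ names $e$ at position $k$. By the invariant, a vector $y'$ with this beginning was delivered on $e$ before $x$ was sent. Then $y'\le y\le x$. So $y$ agrees with $x$ before position $k$, and $b_k=y_k\ge z\ge x_k-m$.

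The receiver can therefore recover $x_1,x_2,\dots$ successively from their residues, stopping when $e$ is named. It uses $y_k$ only while $y$ agrees with $x$ before $k$ and $e$ has not yet been named. These digits of $y$ were recovered at the previous delivery. ∎

**Proof of Theorem 6.** Let the cycle be $u_0\to v_0\to u_1\to v_1\to u_0$. Fix an initial state and a payload, and let all other agents stay idle. A *configuration* consists, for $i=0,1$, of a history $g_i$ of $v_i$, a sequence $(h_i^j)_{j\in\mathbb N}$ of histories of $u_i$, and a non-empty set $F_i$ of tags, such that

- for all $j,k$, the histories $h_0^j,g_0,h_1^k,g_1$ form a state in which all messages sent by $v_0$ and $v_1$ have been received;
- for each $\tau\in F_i$, the number of messages with tag $\tau$ sent in $h_i^j$ tends to infinity with $j$.

Configurations exist: let $g_i$ have no events, let $h_i^j$ consist of $j$ sends, and let $F_i$ contain one tag that occurs infinitely often. Fix a configuration that maximises $|F_0|+|F_1|$.

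For $\tau\in F_i$ and $N\ge1$, let $d(i,\tau,N)$ be the decision consisting of $g_i$, then $N$ receives with tag $\tau$, and then a send to $u_{i'}$, where $i'=1-i$. It can be taken whenever $u_i$ has history $h_i^j$ with $j$ large enough. Let $\sigma$ be the tag of this send.

For each $j$, extend $h_{i'}^j$ by the receipt of $\sigma$ and then by infinitely many sends to $v_{i'}$. Some tag occurs infinitely often among these sends. Hence there are a tag $\tau'$ and an infinite set $J$ such that $\tau'$ does so for all $j\in J$. We choose $\tau'$ and $J$ depending only on $(i,\sigma)$.

We claim that $\tau'\in F_{i'}$. Replace $g_i$ by $d(i,\tau,N)$, and discard the finitely many $h_i^j$ with too few copies of $\tau$. Keep $h_{i'}^j$ only for $j\in J$, and extend it by the receipt of $\sigma$ and by enough sends to produce $j$ copies of $\tau'$. After reindexing, this is a configuration with the sets $F_i$ and $F_{i'}\cup\{\tau'\}$. The claim follows by maximality.

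Now let $j=\min J$. Let $N'-1$ be the number of copies of $\tau'$ sent in $h_{i'}^j$ minus the number received in $g_{i'}$. Then $N'$ also depends only on $(i,\sigma)$. Start from a state of the original configuration in which $u_{i'}$ has history $h_{i'}^j$ and $u_i$ has sent sufficiently many copies of $\tau$, and continue as follows:

1. $v_i$ extends its history to $d(i,\tau,N)$;
2. $u_{i'}$ receives $\sigma$ and sends until it produces a new copy of $\tau'$;
3. $v_{i'}$ receives $N'$ copies of $\tau'$.

In the resulting state $s$, agent $v_{i'}$ has history $d(i',\tau',N')^-$. Choose $t\le s$ minimal for this history. By the choice of $N'$, the state $t$ includes the new copy of $\tau'$, and hence the receipt of $\sigma$ before it. At that receipt, $u_{i'}$ has received as many messages as $v_i$ has sent in $s$. So $t$ also includes the last send of $v_i$, and

$$d(i,\tau,N)\prec d(i',\tau',N').$$

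Thus every decision $d(i,\tau,N)$ with $\tau\in F_i$ precedes another one of the same form, which depends only on $(i,\sigma)$. There are finitely many pairs $(i,\sigma)$, so iterating yields a cycle of $\prec$. Theorem 1 then provides a stable program without a solution. ∎
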